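# The Limiting Dose of an Interval Design: An Exact Criterion and an Arcsine Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several dose levels have toxicity rates inside its interval, an interval design is known to converge to one of them. We determine which one. An exact criterion describes the limit through two independent Markov chains. For a narrow interval of width $w$ containing $\ell\to\infty$ levels, we find the limit distribution. If $\ell\ll\log^2w$, it is the arcsine law, whatever the starting dose and essentially whatever the toxicity rates. If $\ell\gg\log^2w$, a design started from below stops near the lower end. An explicit theta-function density connects these regimes. For evenly spread rates and an interval of any width centered on the target, a design started from below converges to the maximum tolerated dose (MTD) with probability at most $(2/\pi+o(1))/\ell$. This is worse than picking a level in the interval at random.

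**Keywords:** Dose Finding, Cumulative Cohort Design, Arcsine Law, Fluctuation Theory, Self-Interacting Random Walk

## 1 Introduction

A dose-finding trial looks for the MTD, the level whose toxicity rate is nearest a target $p$. An interval design (Yuan and Chappell, 2004; Ivanova et al., 2007) compares the cumulative toxicity frequency at the current level with an interval $(a,b)$ around $p$. It then escalates, stays or de-escalates.

The closest results known to us are these:

- Oron, Azriel and Hoff (2009) proved almost sure convergence to the MTD when it is the only level in the interval. When there are several, their Corollary 1(ii) gives convergence to an unspecified one.
- Liu and Yuan (2015) and Zhou and Ji (2020) extended this to Bayesian optimal interval designs and to late-onset toxicities. They also leave the level unspecified.
- Azriel et al. (2011) showed that designs which eventually use a single dose cannot be consistent for all curves. Oron and Hoff (2013) studied early settling on a dose numerically.

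The unresolved case is common. With the interval $(0.2,0.4)$, it covers 56% of the five-level scenarios and 92% of the ten-level scenarios generated by Oron, Azriel and Hoff. One might expect the design to favor the middle of the interval, where an estimate is least likely to cross an endpoint. We show that, with many levels, it does the opposite.

Our tools come from self-interacting random walks. Stacks of instructions appear in Holmes and Salisbury (2012). Recursions for crossing counts appear in Kesten et al. (1975), Kosygina and Zerner (2008) and Amir et al. (2016, Lemma 2.5). Here each stack contains finitely many moves, and we use the recursions to find where the walk stops. The drift arguments of Section 4 are in the style of Lamperti (1962).

## 2 Preliminaries

### 2.1 The Design

Cohorts have a fixed size. The design uses raw frequencies, with no monotonization or dose elimination. Toxicity rates $q_u$ increase with the level $u$. Number the levels so that those with $a<q_u<b$ are $1,\dots,\ell$, where $\ell\ge1$. Write $s$ for the starting level and $w=b-a$.

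Generate in advance an infinite sequence of cohorts for each level. Let $S_n$ be the sum of the first $n$ cohort toxicity proportions at that level. Its $n$th *instruction* is *up* if $S_n\le an$, *down* if $S_n\ge bn$, and *stay* otherwise. These instructions form the level's *stack*. The design obeys the $n$th instruction after its $n$th cohort there, staying put if the move is impossible. Different stacks are independent.

For a stack of rate $q$, define:

- $A$ and $B$, the total numbers of ups and downs;
- $\alpha(j)$, the number of ups before the $j$th down;
- $\beta(j)$, the number of downs before the $j$th up.

We set $\alpha(0)=\beta(0)=0$. If there is no $j$th down, as when $j=\infty$, then $\alpha(j)=A$, and similarly for $\beta$. Both functions are nondecreasing. Under the usual monotone coupling, raising $q$ lowers $\alpha$ and raises $\beta$.

Almost surely, $A<\infty$ exactly when $q>a$, and $B<\infty$ exactly when $q<b$. Infinitely many moves between $u$ and $u+1$ would therefore require $q_u\le a$ and $q_{u+1}\ge b$, which is impossible since $\ell\ge1$. Nor can the design rest outside the interval. So it settles at a level $U\in\{1,\dots,\ell\}$.

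### 2.2 Counting Instructions

Let $N_n$ count the ups among the first $n$ instructions, and let $\rho_k=\Pr(S_k\le ak)$. The identity of Sparre Andersen (1954) and Spitzer (1956) states that
$$\sum_{n\ge0}t^n\,\mathbb E z^{N_n}=\exp\sum_{k\ge1}\frac{t^k}{k}\left(\rho_kz^k+1-\rho_k\right),\qquad 0\le t<1,\ 0\le z\le1.$$
It has three standard consequences. First,
$$\Pr(N_n=i)=\Pr(N_i=i)\Pr(N_{n-i}=0).\tag{1}$$
Second, take a uniform permutation of $n$ objects and mark each $k$-cycle independently with probability $\rho_k$. Then $N_n$ has the law of the total marked length. Third, if $q>a$, then $A$ is compound Poisson:
$$\mathbb Ez^A=\exp\sum_{k\ge1}\frac{\rho_k}{k}(z^k-1).\tag{2}$$

Put $M=\lceil w^{-2}\rceil$ and $G(x)=(2/\pi)\arcsin\sqrt x$. In the lemmas, $w$ is sufficiently small. Positive constants $c,C$ may depend on $p$, the cohort size, and the fixed parameters $\delta,T$ when these appear.

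**Lemma 1.** *Let $a\le q\le b$. The following statements hold, as do their counterparts for downs.*

*(i) $\sup_{0\le x\le1}|\Pr(N_n\le xn)-G(x)|\le C(n^{-1/2}+w\sqrt n)^{1/3}$.*

*(ii) $\Pr(N_n<j)\le C\sqrt{j/n}$ for $1\le n\le2M$ and $j\ge1$.*

*(iii) If $q\ge a+\delta w$, then for each $\varepsilon>0$, $\Pr(A\le\varepsilon M)$ is bounded away from zero as $w\to0$.*

**Proof.** The Berry–Esseen theorem gives $|\rho_k-\frac12|\le C(k^{-1/2}+w\sqrt k)$.

(i) With fair marking, the marked length is Binomial$(n,\Xi)$, where $\Xi$ has distribution $G$. The expected number of $k$-cycles is $1/k$. Coupling the two markings gives
$$\mathbb E|N_n/n-\Xi|\le n^{-1/2}+n^{-1}\sum_{k\le n}|\rho_k-\tfrac12|\le C(n^{-1/2}+w\sqrt n).$$
Apply Markov's inequality and the $\frac12$-Hölder continuity of $G$.

(ii) Let $v_n$ be either $\Pr(N_n=n)$ or $\Pr(N_n=0)$. It is nonincreasing, with generating function $\exp\sum\rho_kt^k/k$ or $\exp\sum(1-\rho_k)t^k/k$. Taking $t=e^{-1/n}$ gives
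$$nv_n/e\le\sum_i v_it^i\le(1-t)^{-1/2}e^{C+Cw\sqrt n}\le C\sqrt n.$$
Now sum (1) over $i<j$ when $j\le n/2$. For larger $j$ the claim is trivial.

(iii) Hoeffding's inequality gives $\rho_k\le e^{-2\delta^2w^2k}$. So the jumps in (2) exceeding $\varepsilon M/2$ have bounded total intensity, and are absent with probability bounded below. The remaining jumps are independent of them and have total mean at most $\varepsilon M/2$. Markov's inequality finishes the proof. ∎

## 3 The Limiting Level

Define one chain upward from the lower end of the interval, and another downward from the upper end:
$$Z^-_0=\infty,\qquad Z^-_u=\alpha_u(Z^-_{u-1})+\mathbf 1[s>u],$$
$$Z^+_{\ell+1}=\infty,\qquad Z^+_u=\beta_u(Z^+_{u+1})+\mathbf 1[s<u].$$
Informally, de-escalation number $Z_u^-$ from level $u+1$ is the first that would never be reversed. The variables $Z_u^-$ and $Z_{u+1}^+$ use disjoint sets of stacks, so they are independent.

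**Theorem 1.** *Almost surely:*

*(i) For $1\le u<\ell$, we have $U\le u$ if and only if $Z^-_u+\mathbf 1[s\le u]\le Z^+_{u+1}$.*

*(ii) For $1\le u\le\ell$, we have $U=u$ if and only if $B_u<Z^-_{u-1}$ and $A_u<Z^+_{u+1}$.*

**Proof.** Let $m_u^+$ and $m_u^-$ count the escalations and de-escalations actually made from $u$. Crossings of an edge alternate in direction, so
$$m_{u+1}^-=m_u^++\mathbf 1[s>u]-\mathbf 1[U>u].\tag{3}$$
We claim that for $1\le u\le\ell$,
$$m_u^-=Z_{u-1}^-\ \text{ if }U<u,\qquad m_u^-<Z_{u-1}^-\ \text{ if }U\ge u.\tag{4}$$
This is clear for $u=1$. Assume it for some $u<\ell$, and put $j=Z_{u-1}^-$.

If $U<u$, then either $u$ is never visited and $j=0$, or the last instruction read at $u$ is the $j$th down. In both cases $m_u^+=\alpha_u(j)$. If $U\ge u$, the $j$th down is never read, so $m_u^+\le\alpha_u(j)$. Equality holds when $U=u$, because the whole stack is then read. Substituting in (3) gives (4) for $u+1$.

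Symmetrically, $m_u^+=Z_{u+1}^+$ if $U>u$, and $m_u^+<Z_{u+1}^+$ if $U\le u$. Together with (3) and (4), this proves (i).

For (ii), the whole stack is read when $U=u$, which gives both inequalities. If $U<u$, then $B_u\ge m_u^-=Z_{u-1}^-$. If $U>u$, then $A_u\ge Z_{u+1}^+$. ∎

In particular, rates outside the interval have no effect on the law of $U$.

**Corollary 1.** *Let $\ell=2$ and $s\le1$. Then $U=1$ exactly when $A_1\le B_2$. If $w\to0$ and $(q_1-a)/(b-q_2)\to r\in(0,\infty)$, then*
$$\Pr(U=1)\to\frac12+\frac1\pi\left[(1+r^{-2})\arctan r-(1+r^2)\arctan\frac1r+r-\frac1r\right].$$

**Proof.** The first claim is Theorem 1(i). Let $\sigma^2$ be the variance of a cohort proportion at rate $p$, and let $\mu=q_1-a$. Apply the central limit theorem in (2), with Hoeffding's bound for domination:
$$\mathbb Ee^{-t\mu^2A_1/\sigma^2}\to\exp\left\{-\int_0^\infty(1-e^{-tx})\Phi(-\sqrt x)\frac{dx}x\right\}=\frac2{1+\sqrt{1+2t}}.$$
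The equality follows by differentiating in $t$. This is the transform of $V\zeta^2$, with $V$ uniform on $(0,1)$ and $\zeta$ an independent standard normal. The same argument applies to $B_2$, giving an independent pair $V',\zeta'$.

Since $\zeta/\zeta'$ is Cauchy, the limit is $(2/\pi)\mathbb E\arctan(r\sqrt{V'/V})$. The variable $\sqrt{V'/V}$ has density $\min(x,x^{-3})$, and integration gives the formula. ∎

**Corollary 2.** *If $s\le1$, then for any interval and $1\le u\le\ell$,*
$$\Pr(U>u)\le\prod_{v=1}^u\frac{1-q_v}{1-a}.$$

**Proof.** The event requires $A_v\ge1$ for every $v\le u$. For one stack, let $\tau=\min\{n\ge1:S_n>an\}$. Letting $n\to\infty$ in (1) and summing over $i$ gives $\Pr(A=0)\,\mathbb E\tau=1$. Wald's identity gives $(q-a)\mathbb E\tau\le1-a$. Hence $\Pr(A\ge1)\le(1-q)/(1-a)$. ∎

## 4 The Chains in a Narrow Interval

Put $H=\log M$ and $\gamma=1/30$. Define the *depth* of a count $j\in\{0,1,\dots,\infty\}$ by
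$$y(j)=H-\log\min\{\max(j,1),M\}\in[0,H].$$
For a depth $y$, let $d=\min(y,H-y)$. We show that the depth of each chain is approximately a random walk with step variance $\pi^2$. Both lemmas below also hold with $\beta$ in place of $\alpha$, by symmetry.

**Lemma 2.** *Let $a\le q\le b$, $1\le j\le\infty$ and $\iota\in\{0,1\}$. Put $\Delta=y(\alpha(j)+\iota)-y(j)$, and let $d$ correspond to $y(j)$. Then, for $t\ge0$,*
$$\Pr(|\Delta|>t)\le Ce^{-t/2},\qquad|\mathbb E\Delta|+|\mathbb E\Delta^2-\pi^2|\le Ce^{-2\gamma d}.$$
*Moreover, $\mathbb Ee^{\pm\gamma\Delta}\to1/\cos(\pi\gamma)>1$ uniformly as $d\to\infty$.*

**Proof.** Let $N_n'$ count the downs among the first $n$ instructions. For $n=i+j-1$,
$$\{N_n\ge i\}\subset\{\alpha(j)\ge i\}\subset\{N_n'<j\}.\tag{5}$$

For the tails, monotonicity lets us assume $j\le M$. The event $\Delta<-t$ requires $je^t<M$ and $\alpha(j)\ge\lfloor je^t\rfloor$. The event $\Delta>t$ requires $je^{-t}>1$ and $\alpha(j)<\lceil je^{-t}\rceil$. In each case, (5) and Lemma 1(ii) give the bound $Ce^{-t/2}$.

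Now let $d\ge2$ and $|t|\le d/2$. The event $-\Delta>t$ equals $\{\alpha(j)\ge i\}$ with $i=\lfloor je^t\rfloor+1-\iota$. Here
$$e^d\le n\le2Me^{-d/2},\qquad i/n=e^t/(1+e^t)+O(1/n).$$
Applying Lemma 1(i) to both ends of (5) gives
$$\Pr(-\Delta>t)=\Pr(\xi>t)+O(e^{-d/12}),\qquad\xi=\log\frac{\Xi}{1-\Xi}.$$
The variable $\xi$ is symmetric, with $\mathbb Ee^{z\xi}=1/\cos(\pi z)$ for $|z|<1/2$. Its variance is therefore $\pi^2$. Integrating the last estimate over $|t|\le d/2$, and using the tail bound elsewhere, proves the remaining claims. ∎

Consider now a chain $Z_k=\alpha_k(Z_{k-1})+\iota$ with fixed $Z_0\ge1$. Its stacks are independent, with rates in $[a+\delta w,b-\delta w]$. Call it *reflected* if $\iota=1$ and *absorbed* if $\iota=0$. Write $Y_k=y(Z_k)$ and $d_k=\min(Y_k,H-Y_k)$.

Call $\theta>0$ *admissible* if it is an integer multiple of $\pi/H$ in the reflected case, or an odd multiple of $\pi/(2H)$ in the absorbed case.

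**Lemma 3.** *Let $1\le n\le TH^2$.*

*(i) $\sum_{k<n}\mathbb E[e^{-\gamma d_k};Z_k\ge1]\le C\sqrt n$.*

*(ii) If $\theta$ is admissible and $\theta^2n\le T$, then*
$$\left|\mathbb E\cos(\theta Y_n)-e^{-\pi^2\theta^2n/2}\cos(\theta Y_0)\right|\le C/\sqrt n.$$

*(iii) In the absorbed case, $\Pr(Z_{\lceil H^2\rceil}\ge1)\le1/2$.*

**Proof.** The *drift* of a function is its conditional expected one-step increment. All drifts vanish once $Z_k=0$, so we compute them at $Z_k\ge1$.

(i) Put
$$h(y)=y(H-y)/H,\qquad g(y)=h(y)+e^{-\gamma y}+e^{-\gamma(H-y)}.$$
By Lemma 2, the drift of $h$ is $O(e^{-2\gamma d}+1/H)$. For a sufficiently large constant $K$, the drift of $g$ at $d\ge K$ is therefore at least
$$ce^{-\gamma d}-C/H.\tag{6}$$
The function $g$ is symmetric about $H/2$. On $[0,H/2]$, convexity of $e^{-\gamma y}-e^{-\gamma(H-y)}$ gives $g'(y)\ge(1-\gamma)(1-2y/H)$. So $\hat g=\max\{g,g(K)\}$ also has drift at least (6) when $d\ge K$.

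When $d<K$, the function $\hat g$ is at its minimum. It increases by at least $1$ if the next value of $d$ is at least $K+3$. This happens with probability bounded below. Near $y=0$, use $\alpha(j)\le A$ and Lemma 1(iii). Near $y=H$, require the first $\lceil e^{K+3}\rceil$ cohorts to be free of toxicity. In both cases, a jump longer than $H/4$ has probability $o(1)$. Thus (6) bounds the drift of $\hat g$ from below at every $Z_k\ge1$.

Since $h\le d$ and $|h'|\le1$, the drift of $h^2$ is at most $C$. Consequently $\mathbb Eh(Y_n)\le h(Y_0)+C\sqrt n$. Also $|\hat g-h|\le C$ and $n/H\le C\sqrt n$. Summing (6) proves (i).

Before (ii), we show that in the absorbed case
$$\sum_{k<n}\mathbb E[e^{-\gamma(H-Y_k)};Z_k\ge1]\le C.\tag{7}$$
Let $\varphi(j)=e^{-\gamma(H-y(j))}$ for $j\ge1$, and let $\varphi(0)$ be a large constant. When $d\ge K$, Lemma 2 gives drift at least $c\varphi$. When $H-y<K$, a run of $\lceil e^K\rceil$ fully toxic cohorts causes absorption, so a large enough $\varphi(0)$ makes the drift at least $1$. When $y<K$, we have $\varphi\le Ce^{-\gamma H}$.

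The drift is thus always at least $c\varphi-Ce^{-\gamma H}$. Since $\varphi$ is bounded and $ne^{-\gamma H}\le C$, summation gives (7).

(ii) Taylor's formula and Lemma 2 give
$$\mathbb E[\cos(\theta Y_{k+1})\mid Z_k]=(1-\pi^2\theta^2/2)\cos(\theta Y_k)+\epsilon_k,$$
$$|\epsilon_k|\le C\left\{(\theta|\sin(\theta Y_k)|+\theta^2)e^{-2\gamma d_k}+\theta^3\right\}.$$
At $Z_k=0$ we have $\epsilon_k=0$, because $\cos(\theta H)=0$ in the absorbed case.

Admissibility gives $|\sin(\theta Y_k)|\le\theta d_k$, except in the absorbed case with $Y_k>H/2$. There we bound the sine by $1$ and use (7). Together with (i), this yields
$$\sum_{k<n}\mathbb E|\epsilon_k|\le C(\theta^2\sqrt n+\theta+n\theta^3)\le C/\sqrt n.$$
We may assume $n\ge\pi^2T$, so that $0\le1-\pi^2\theta^2/2\le1$. Iterating the recursion proves (ii).

(iii) The drift of $y^2$ is at least $\pi^2-Ce^{-\gamma d}-CHe^{-\gamma(H-y)}$. Sum over $k<n=\lceil H^2\rceil$, using (i) and (7). This gives $\pi^2n\Pr(Z_n\ge1)\le H^2+CH$. ∎

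## 5 Many Levels in the Interval

Consider a sequence of trials with a common target and cohort size, in which
$$w\to0,\qquad\ell\to\infty,\qquad\frac{\pi^2\ell}{4\log^2w}\to\lambda\in[0,\infty].$$
We use two conditions on the rates. The first only prevents crowding at the endpoints.

- **(C1)** For each $\eta>0$ there is $\delta>0$ such that, eventually, $a+\delta w\le q_u\le b-\delta w$ whenever $\eta\ell\le u\le(1-\eta)\ell$.
- **(C2)** The rates are evenly spread: $\max_{1\le u\le\ell}|q_u-a-wu/\ell|=o(w)$.

Condition (C2) implies (C1). Define
$$\vartheta_\pm(t)=\sum_{k\in\mathbb Z}(\pm1)^ke^{-2k^2/t},\qquad\vartheta_\pm(0)=1,$$
and, for $0<x<1$,
$$f_\lambda(x)=\frac{\vartheta_-(\lambda x)\,\vartheta_+(\lambda(1-x))}{\pi\sqrt{x(1-x)}}\quad(\lambda<\infty),\qquad f_\infty(x)=0.$$
Thus $f_0$ is the arcsine density.

**Theorem 2.** *Suppose $s\le1$.*

*(i) Under (C1), $U/\ell$ converges in distribution to the law with density $f_\lambda$ if $\lambda<\infty$, and to $0$ if $\lambda=\infty$. For $\lambda=0$, this holds for arbitrary starting levels.*

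*(ii) Under (C2), $\ell\Pr(U=u)\to f_\lambda(x)$ whenever $u/\ell\to x\in(0,1)$.*

**Proof.** Since $s\le1$, the lower chain is absorbed and the upper chain is reflected. Note that $\pi^2\ell/H^2\to\lambda$. Take independent copies of the two chains and put
$$\Gamma(v,v')=\Pr(Z_v^-<Z_{v'}^+).$$
By Theorem 1, $\Pr(U\le u)=\Gamma(u,u+1)$. We find the limit of $\Gamma$ when $v/\ell\to x$ and $v'/\ell\to x'$, both in $(0,1)$.

*Step 1: removing the endpoints.* Fix a small $\eta$ and take $\delta$ from (C1). Restarting the lower chain from $\infty$ at level $\lceil\eta\ell\rceil$ can only increase $Z_v^-$. Raising every rate below $a+\delta w$ to that value can only decrease it.

Both comparison chains satisfy Lemma 3 and start at depth $0$. Their lengths are asymptotic to $(x-\eta)\ell$ and $x\ell$. The limits below are continuous in the length, so letting $\eta\to0$ transfers them to $Z_v^-$. The upper chain is treated symmetrically.

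*Step 2: the case $0<\lambda<\infty$.* Let $R$ and $R^\circ$ be independent standard Brownian motions on $[0,1]$, started and reflected at $0$. At $1$, the first is reflected and the second is absorbed. If $n/\ell\to t>0$ and $\nu\pi/H$ is admissible, Lemma 3(ii) gives
$$\mathbb E\cos(\nu\pi Y_n/H)\to e^{-\nu^2\pi^2\lambda t/2}.$$
These are the cosine coefficients of $R_{\lambda t}$ for integer $\nu$, and of $R^\circ_{\lambda t}$ for $\nu\in\frac12+\mathbb Z$. Each family determines a probability law on $[0,1]$. For the second family, this is because its span is dense among continuous functions vanishing at $1$.

Depth is nonincreasing in the count, and $R_t$ has no atoms. Therefore
$$\Gamma(v,v')\to\Gamma_\lambda(x,x'):=\Pr\left(R^\circ_{\lambda x}>R_{\lambda(1-x')}\right).$$

Let $\kappa$ be the density of $R^\circ_{\lambda x}$ on $[0,1)$, and let $\Psi(z)=\Pr(R_{\lambda(1-x')}>z)$. Then $1-\Gamma_\lambda=\int_0^1\kappa\Psi$. Both functions solve the heat equation in their respective time variables, with $\kappa'(0)=\kappa(1)=\Psi(1)=0$. Hence
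$$(\partial_x+\partial_{x'})\Gamma_\lambda=-\frac\lambda2\int_0^1(\kappa''\Psi-\kappa\Psi'')=-\frac\lambda2\kappa(0)\Psi'(0).$$
By the method of images, the densities of $R_t^\circ$ and $R_t$ at $0$ are $2\vartheta_-(t)/\sqrt{2\pi t}$ and $2\vartheta_+(t)/\sqrt{2\pi t}$. Thus
$$(\partial_x+\partial_{x'})\Gamma_\lambda(x,x')=\frac{\vartheta_-(\lambda x)\,\vartheta_+(\lambda(1-x'))}{\pi\sqrt{x(1-x')}}.\tag{8}$$
Since $\Gamma_\lambda(x,x)$ tends to $0$ as $x\to0$ and to $1$ as $x\to1$, this proves (i) in this case.

*Step 3: the case $\lambda=0$.* The drift of $y^2$ is bounded while $y\le H/2$. Stop a comparison chain when its depth first exceeds $H/2$. For $n\le\ell$, the stopped depth has second moment at most $C\ell$. Stopping therefore has probability $O(\ell/H^2)=o(1)$, and $Y_n/\sqrt\ell$ is tight.

For any $z>0$, we can choose admissible $\theta$ with $\theta\sqrt\ell\to z$. When $n/\ell\to t$, Lemma 3(ii) and tightness give $Y_n/\sqrt\ell\Rightarrow\pi\sqrt t\,|\zeta|$, with $\zeta$ standard normal. So $\Gamma(v,v')$ converges to
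$$\Gamma_0(x,x')=\frac2\pi\arctan\sqrt{\frac{x}{1-x'}},$$
which also satisfies (8).

For an arbitrary start, each chain lies between its absorbed and reflected versions. These have the same continuous limit, and ties have vanishing probability. Theorem 1(i) therefore gives the same law.

*Step 4: the case $\lambda=\infty$.* Apply Lemma 3(iii) to successive blocks of $\lceil H^2\rceil$ levels. With $c>0$ depending on $x$, we eventually have
$$\Pr(U>v)\le\Pr(Z_v^-\ge1)\le2^{-c\ell/H^2}\to0.\tag{9}$$
This completes (i). For (ii), constants may depend on $x$ and $\lambda$, but not on the window size $\eta$ used below.

*Step 5: the chance of a large count.* The variable $Z_v^-$ is stochastically nonincreasing in $v$. Indeed, restarting $Z^-_{v+1}$ from $\infty$ after its first step increases it. What remains is $v$ steps whose rates are at least those defining $Z_v^-$. Symmetrically, $Z_v^+$ is stochastically nondecreasing in $v$.

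Let $\psi(j)=e^{-\gamma y(j)}\mathbf 1[j\ge1]$, a nondecreasing function. Take $n=\lfloor\min(c\ell,H^2)\rfloor$ with $c$ small, and restart either chain from $\infty$ for its last $n$ steps. The restarted chain is stochastically nonincreasing in its number of steps, by the argument just given. Its final expected value of $\psi$ is thus at most the average over earlier steps. Lemma 3(i) gives, uniformly for $v/\ell$ near $x$,
$$\mathbb E\psi(Z_v^-)\le\frac{C}{\sqrt n}\Pr(Z_{v-n}^-\ge1),\qquad\mathbb E\psi(Z_v^+)\le\frac C{\sqrt n}.\tag{10}$$

*Step 6: changing one rate.* Given $i\ge1$ and $j\ge0$, classify a stack as *low* if $\beta(i)\ge j$, *high* if $\alpha(j)\ge i$, and *stuck* if $A<i$ and $B<j$. Exactly one of these occurs. For $q,q'\in[a+\delta w,b-\delta w]$ with $|q-q'|\le3\eta w$, and for each of the three outcomes $E$, we claim
$$\Pr\nolimits_q(\text{stuck})\le C\psi(i)\psi(j),\qquad|\Pr\nolimits_q(E)-\Pr\nolimits_{q'}(E)|\le C\eta^{1/4}\psi(i)\psi(j).\tag{11}$$
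If $j=0$, the stack is always low. Otherwise put $k=\min(i,j,M)$ and $n=\lceil\sqrt{kM}\rceil$.

By Lemma 1(ii), the first $n$ instructions establish "low" or "high" except with probability $C(k/M)^{1/4}$. By Pinsker's inequality, their laws under $q$ and $q'$ differ in total variation by at most $Cw\sqrt n\le C(k/M)^{1/4}$. So both left sides in (11) are at most $Ce^{-y(k)/4}$.

The laws of the whole stacks also differ by at most $C\sqrt\eta$. Indeed, the first $\lceil M/\eta\rceil$ instructions contribute at most $C\sqrt\eta$. By the maximal form of Hoeffding's inequality, a later up or down has probability at most $2e^{-2\delta^2/\eta}$. Take the geometric mean of the two bounds. Since $y(k)\ge(y(i)+y(j))/2$ and $\gamma<1/16$, (11) follows.

*Step 7: the local limit.* Let $\Pi(v,v')$ be the probability that an independent stack of rate $q_u$ is stuck, when $j=Z_v^-$ and $i=Z_{v'}^+$. By Theorem 1(ii),
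$$\Pr(U=u)=\Pi(u-1,u+1).$$
If $\lambda=\infty$, then (9)–(11) bound this by $CH^{-2}2^{-c\ell/H^2}=o(1/\ell)$.

Suppose $\lambda<\infty$, so that both expectations in (10) are $O(\ell^{-1/2})$. Take $j=Z_{v-1}^-$ and $i=Z_{v'}^+$. The recursions show that:

- $\Gamma(v,v')$ is the probability of "low or stuck" at rate $q_v$;
- $\Gamma(v-1,v'-1)$ is the probability of "low" at rate $q_{v'-1}$.

Put $L=\lfloor\eta\ell\rfloor$. By (C2), (10) and (11), uniformly for $v,v'$ within $L$ of $u$,
$$\Gamma(v,v')-\Gamma(v-1,v'-1)=\Pi(v-1,v')+O(\eta^{1/4}/\ell).$$
By Step 5, $\Pi$ is nonincreasing in its first argument and nondecreasing in its second. Sum over $r=1,\dots,L$, first along $(v,v')=(u-L+r,u+r)$ and then along $(u+r,u-L+r)$. This gives
$$L\Pr(U=u)\le\Gamma(u,u+L)-\Gamma(u-L,u)+C\eta^{5/4},$$
$$L\Pr(U=u)\ge\Gamma(u+L,u)-\Gamma(u,u-L)-C\eta^{5/4}.$$
Pass to the limit along the sequence, divide by $\eta$, and let $\eta\to0$. By (8), both bounds tend to $f_\lambda(x)$. ∎

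The next consequence places no restriction on how the width varies.

**Corollary 3.** *Let the intervals be centered at $p$, with $s\le1$, $\ell\to\infty$ and (C2). If $u^*$ is the MTD, then*
$$\limsup\ \ell\Pr(U=u^*)\le\frac2\pi.$$
*When $\ell=o(\log^2w)$, the limit exists and equals $2/\pi$.*

**Proof.** We have $u^*/\ell\to1/2$. Along a subsequence with $w$ bounded below, Corollary 2 makes $\Pr(U=u^*)$ exponentially small in $\ell$.

Otherwise, pass to a subsequence on which Theorem 2 applies. The limit is $f_\lambda(1/2)$, which is $2/\pi$ for $\lambda=0$ and $0$ for $\lambda=\infty$. For the remaining values, Jacobi's identities $\theta_3(z)\theta_4(z)=\theta_4(z^2)^2$ and $\theta_4(z)=\prod_{n\ge1}(1-z^n)/(1+z^n)$ give
$$f_\lambda(1/2)=\frac2\pi\prod_{n\ge1}\tanh^2(4n/\lambda)<\frac2\pi.\qquad∎$$

## 6 Discussion

### 6.1 Why the Middle Is Avoided

A level retains the design only if all its escalations and all its de-escalations are reversed. For a central level, this typically requires both chains to arrive with counts of order $w^{-2}$. Before that scale, a stack barely distinguishes one rate in the interval from another. Each level instead multiplies the count by approximately the square of a Cauchy variable.

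In the arcsine regime, a chain that has run for $n$ levels is near its upper scale with probability of order $n^{-1/2}$. The two chains together explain the factor $1/\sqrt{u(\ell-u)}$. After order $\log^2w$ levels, the lower chain can fall to zero. Higher doses are then never tried, and the starting side begins to matter.

### 6.2 Implications for Interval Width

Oron, Azriel and Hoff recommend aiming for one level in the interval, and erring toward more rather than none. Our results quantify the cost of that error.

With two levels in a narrow centered interval, the lower one is the MTD when $r>1$. Corollary 1 then gives success probabilities of about $0.68$, $0.77$ and $0.92$ at $r=2$, $3$ and $10$. So with two levels the design does favor the better one. With many evenly spread levels, Corollary 3 shows that it does worse than a blind choice within the interval.

### 6.3 Scope

Theorem 1 and Corollary 2 hold for every interval and dose grid. Theorem 2 is asymptotic, and we make no claim about its numerical accuracy for the grids used in practice. All the results concern the limiting allocation, rather than a separate estimate of the MTD made after a short trial.

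Monotonizing the estimates makes the stacks dependent. Early decisions affect $U$, so the limit law for monotonized designs needs a separate analysis and remains open here.
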